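# On Stochastic Approximation without a Linear Lower Bound on the Regression Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the one-dimensional Robbins–Monro process when the errors have bounded $p$th moments, $1<p\le2$. The regression function grows at most linearly and satisfies Blum's condition. Far from the root it obeys a prescribed lower bound, which may decay arbitrarily fast.

We give a condition on the iteration coefficients that is necessary and sufficient for all processes of such a class to converge in probability, or in the $r$th mean, $0<r\le p$. It determines exactly which lower bounds make $a_n\to0$, $\sum a_n=\infty$ sufficient, and it settles a question of Wolff.

## 1. Introduction and Summary

Robbins and Monro [1] considered observations $Y(x)$ with unknown distribution functions $F(y|x)$, measurable in $x$, and means $M(x)$. To find the root $\theta$ of
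$$M(x)=\alpha \tag{1}$$
they fixed positive numbers $a_n$ and a starting point $x_1$, and put
$$X_1=x_1,\qquad X_{n+1}=X_n-a_n(Y_n-\alpha), \tag{2}$$
where, given the past, $Y_n$ has distribution $F(y|X_n)$. The classical requirement on the coefficients is
$$\sum a_n=\infty,\qquad \sum a_n^2<\infty. \tag{3}$$
Wolff [4] replaced it by
$$a_n\to0,\qquad \sum a_n=\infty. \tag{4}$$
He proved convergence in the quadratic mean under (4), assuming bounded variances,
$$M(\theta)=\alpha,\quad (x-\theta)(M(x)-\alpha)>0\ \ (x\ne\theta),\quad |M(x)-\alpha|\le c_2|x-\theta|+c_3, \tag{5}$$
and the linear lower bound $|M(x)-\alpha|\ge c_1|x-\theta|$. He asked whether this last bound can be replaced by Blum's condition
$$\inf_{\delta_1\le|x-\theta|\le\delta_2}|M(x)-\alpha|>0\qquad(0<\delta_1<\delta_2<\infty), \tag{6}$$
which is enough under (3) (Blum [2], Dvoretzky [3]).

We assume (5), (6) and, for a fixed $p\in(1,2]$,
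$$E|Y(x)-M(x)|^p\le c_4\qquad\text{for all }x. \tag{7}$$
For each lower bound on $|M-\alpha|$ over the ranges $2^k\le|x-\theta|<2^{k+1}$, Theorem 1 finds all coefficient sequences that guarantee convergence throughout the resulting class. Neither $M$ nor $\{a_n\}$ need be monotone. For $p=2$ we obtain the following.

* In the quadratic mean there are only two cases. With a linear lower bound at infinity the exact condition is (4). With any weaker bound it is (3).
* Under (6) alone the exact condition is (3), even for convergence in probability. Wolff's question therefore has a negative answer.
* For convergence in probability a very weak bound is enough. A lower bound of order $(\log|x|)^\beta/|x|$ at infinity makes (4) sufficient if and only if $\beta>1$.
* If the errors are dominated in distribution by one square integrable variable, the order $1/|x|$ is enough. This cannot be improved, even for normal errors.

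Convergence with probability one beyond (3) is studied in [5], [6], [7] and is not our subject. Wolff also asserted it under (4), but that assertion is incorrect (Section 4). Moment bounds for coefficients of special form are given by Lauand and Meyn [8] and, for subquadratic objectives, by Zhang et al. [9].

The closest work known to us concerns the last iterate in convex minimization, where $M$ is monotone and cannot decay. Liu and Zhou [10] give upper bounds involving $\sum_{n\le N}a_n^2/(a_n+\dots+a_N)$. Beretta et al. [11], [12] obtain lower bounds, for a fixed horizon and constant coefficients, from a rare large error whose effect survives to the last step. In [11] the state determines when such an error can occur. Our necessity proof rests on the same ideas, but must produce one family $F$ that works for infinitely many horizons. Time-dependent Lyapunov functions, which we use for sufficiency, are familiar from subgeometric ergodicity [13]. The order $1/|x|$ is the critical drift in Lamperti's problem [14].

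## 2. Lemmas

In this section and in all proofs we take $\theta=\alpha=0$. We write $t_n=a_1+\dots+a_n$ and $t_0=0$. We fix $0\le r\le p$ and a sequence $\tau=(\tau_k)_{k\ge0}$ of real numbers with $\tau_*=\inf\tau_k>0$.

Let $\psi(u)=10u^3-15u^4+6u^5$ on $[0,1]$, with $\psi=0$ to the left and $\psi=1$ to the right. On $[0,1]$,
$$\psi'(u)=30u^2(1-u)^2,\qquad \psi''(u)=60u(1-u)(1-2u).$$
Thus $\psi$ is of class $C^2$, $0\le\psi'\le2$, $|\psi''|\le6$, and $\psi''$ has Lipschitz constant $60$.

Put $w_0=1$ and $w_j=2^{rj}-2^{r(j-1)}$ for $j\ge1$, so that $w_0+\dots+w_j=2^{rj}$.

**Lemma A.** *Let (5) hold and let $\varepsilon>0$. There is $a_*>0$ such that, if $0<a\le a_*$ and $z=x-aM(x)$ satisfies $|z|>\varepsilon$, then*
$$|z|=|x|-a|M(x)|\ge|x|/2 .$$

**Lemma B.** *Let $0<\ell_j\to\infty$ and $B=\sup_j2^{rj}\ell_j^{-p}<\infty$. Put $V(x)=\sum_{j\ge0}w_j\psi(|x|/\ell_j-1)$. Then for all $z,h$,*
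$$V(z+h)\le V(z)+V'(z)h+\frac{48B}{p-1}|h|^p .$$

For $\lambda>0$ define $M_\lambda(x)=\lambda x/\tau_k$ if $2^k\le|x|<2^{k+1}$, $k\ge0$, and $M_\lambda(x)=\lambda x/\tau_0$ if $|x|<1$.

**Lemma C.** *Let $n\le N$. Suppose that $\lambda a_i\le\tau_*/4$ and $|y_{i+1}|\ge|y_i|-a_i|M_\lambda(y_i)|$ for $n<i\le N$. If $0\le j\le k$, $|y_{n+1}|\ge2^{k+1}$ and $4\lambda(t_N-t_n)\le\tau_j+\dots+\tau_k$, then $|y_{N+1}|\ge2^j$.*

The last lemma concerns two special kinds of step from a point $x$ at time $n$. Let $u\ge2$ and $z=x-a_nM(x)$. Let $s=1$ if $x\ge0$ and $s=-1$ otherwise. An *outward step of size $u$* leads to

* $z+a_nsu$ with probability $u^{-p}$ (the *rare* outcome),
* $z-a_nsu/(u^p-1)$ otherwise (the *common* outcome).

An *inward step* is defined in the same way with $-s$ in place of $s$.

**Lemma D.** *Let a Borel function $M$, a sequence $\{a_n\}$ and a point $x_1$ be given. To each finite word of outcomes assign a kind of step and an interval of positive length in $[2,\infty)$. Then there is a family $F(y|x)$ with regression function $M$ and with $1\le E|Y(x)-M(x)|^p\le2$ for all $x$, under which the $n$th step of (2) has the kind, and a size in the interval, assigned to the word of the first $n-1$ outcomes.*

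**Proof of Lemma A.** Choose $a_*$ with $a_*c_2\le1/4$ and $a_*c_3\le\varepsilon/8$. Since $x$ and $M(x)$ have the same sign, $|z|=\big||x|-a|M(x)|\big|$. If $|x|\le\varepsilon/2$, this is at most $\varepsilon/2$. Hence $|x|>\varepsilon/2$, and then $a|M(x)|\le|x|/4+\varepsilon/8\le|x|/2$. ∎

**Proof of Lemma B.** The sum is locally finite and vanishes near $0$, so $V$ is of class $C^2$. Only indices with $\ell_j<|x|<2\ell_j$ contribute to $V''(x)$. If there are any, let $i$ be the largest. Then
$$|V''(x)|\le24x^{-2}2^{ri}\le24Bx^{-2}\ell_i^p\le24B|x|^{p-2}.$$
The integral of $|x|^{p-2}$ over an interval of length $d$ is at most $2d^{p-1}/(p-1)$. Hence $|V'(z+s)-V'(z)|\le48B|s|^{p-1}/(p-1)$, and integration in $s$ gives the assertion. ∎

**Proof of Lemma C.** Suppose $|y_{N+1}|<2^j$, and let $j\le l\le k$. Let $\nu$ be the first index with $|y_\nu|<2^l$, and let $\mu$ be the last index before $\nu$ with $|y_\mu|\ge2^{l+1}$. Then $|y_{\mu+1}|\ge\frac34|y_\mu|\ge\frac32\,2^l$.

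For $\mu<i<\nu$ we have $2^l\le|y_i|<2^{l+1}$, and so $|y_i|-|y_{i+1}|\le\lambda a_i2^{l+1}/\tau_l$. These differences add up to more than $2^{l-1}$. Therefore $\sum_{\mu<i<\nu}a_i>\tau_l/(4\lambda)$.

The index sets belonging to different $l$ are disjoint subsets of $(n,N]$. Summing over $l$ contradicts the hypothesis. ∎

**Proof of Lemma D.** In either kind of step the error $Y_n-M(x)$ has mean zero and $p$th absolute moment $1+(u^p-1)^{1-p}\in[1,2]$. The two possible successors of $x$ are different, and each is a strictly monotone function of $u$.

Attach the state $x_1$ to the empty word, and treat the words one at a time in order of length. When a word is treated, only finitely many states have been attached so far. We can therefore choose $u$ in the assigned interval so that both successors are new. Attach them to the two extensions of the word.

Different words then carry different states. At each of these countably many states define $F(y|x)$ by the step chosen there. At all other $x$ let $Y(x)=M(x)\pm1$ with equal probabilities. This family is measurable, does not depend on $n$, and has the required properties. ∎

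## 3. Approximation of the Root under a General Lower Bound

We describe the lower bound on the regression function by
$$|M(x)-\alpha|\ge c_1\,2^k/\tau_k\qquad\text{for }2^k\le|x-\theta|<2^{k+1},\quad k\ge0. \tag{8}$$
Up to a constant, $\tau_k$ bounds the time that the flow $\dot x=\alpha-M(x)$ needs to cross the $k$th range. Every $M$ satisfying (5) and (6) satisfies (8) for some $\tau$ with $\tau_*>0$: take $2^k/\tau_k$ to be the infimum of $|M-\alpha|$ over that range. Wolff's linear bound corresponds to $\tau_k\equiv1$.

Let $\mathcal C(\tau,p)$ be the class of all processes (2), with any starting point, for which (5)–(8) hold with some positive constants $c_1,\dots,c_4$. *Convergence of order $r$* means $E|X_n-\theta|^r\to0$ if $r>0$, and $X_n\to\theta$ in probability if $r=0$.

Define
$$K(t)=\sup\{2^{rj-pk}:\ 0\le j\le k,\ \tau_j+\dots+\tau_k\ge t\},\qquad t\ge0,$$
$$S_{m,N}(c)=\sum_{n=m}^Na_n^p\,K\big(c(t_N-t_n)\big).$$
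The function $K$ is positive and nonincreasing, and $K(0)=1$.

**Theorem 1.** *Let $1<p\le2$ and $0\le r\le p$. All processes in $\mathcal C(\tau,p)$ with coefficients $\{a_n\}$ converge of order $r$ if and only if (4) holds and*
$$\lim_{m\to\infty}\ \limsup_{N\to\infty}\ S_{m,N}(c)=0\qquad\text{for every }c>0. \tag{9}$$

If $r<p$, then $K(t)\to0$ as $t\to\infty$. Under (4), condition (9) then says simply that $S_{1,N}(c)\to0$ for every $c>0$.

**Theorem 2.** *Let $1<p\le2$.*

*(a) Let $0\le r<p$. Condition (4) is necessary and sufficient for convergence of order $r$ throughout $\mathcal C(\tau,p)$ if and only if*
$$\sum_{k\ge0}2^{(r-p)k}\tau_k<\infty. \tag{10}$$

*(b) Let $r=p$. If $\tau$ is bounded, the necessary and sufficient condition for convergence of order $r$ throughout $\mathcal C(\tau,p)$ is (4). If $\tau$ is unbounded, it is*
$$\sum a_n=\infty,\qquad\sum a_n^p<\infty. \tag{11}$$

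*(c) Let $0\le r\le p$. All processes satisfying (5)–(7) converge of order $r$ if and only if (11) holds.*

For $p=2$, $r=0$ and $\tau_k=4^k(k+1)^{-\beta}$, condition (10) reads $\beta>1$. This is the logarithmic threshold stated in Section 1. The logarithm disappears when the errors have a common square integrable majorant.

**Theorem 3.** *Let (5) and (6) hold.*

*(a) Suppose that $\liminf_{|x|\to\infty}|x|\,|M(x)-\alpha|>0$. Suppose also that there is a variable $W\ge0$ with $EW^2<\infty$ such that $P(|Y(x)-M(x)|>y)\le P(W>y)$ for all $x$ and $y$. Then (4) implies $X_n\to\theta$ in probability.*

*(b) Suppose that $x(M(x)-\alpha)\to0$ as $|x|\to\infty$, and that $Y(x)$ is normal with variance one. Then for every $x_1$ there is a nonincreasing sequence satisfying (4) for which $\liminf_nP(|X_n-\theta|\le1)=0$.*

In the proofs we write $\xi_n=Y_n-M(X_n)$ and $Z_n=X_n-a_nM(X_n)$, so that $X_{n+1}=Z_n-a_n\xi_n$. We write $E_n$ for conditional expectation given $X_1,\dots,X_n$.

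**Proof of Theorem 1.**

*Sufficiency.* Fix $\varepsilon\in(0,1)$. Put $A_0=[\varepsilon,2)$ and $A_k=[2^k,2^{k+1})$ for $k\ge1$. By (6) and (8) there is $b>0$ such that $|M(x)|\ge b|x|/\tau_k$ whenever $|x|\in A_k$. For $\ell\in A_k$ put $\rho(\ell)=b/(\tau_k+\tau_{k+1}+\tau_{k+2})$. Then
$$|M(x)|\ge\rho(\ell)|x|\qquad\text{for }\ell\le|x|\le4\ell. \tag{12}$$

Take $m$ so large that $a_n\le\min(a_*,\tau_*/b)$ for $n\ge m$, with $a_*$ from Lemma A. Let $N\ge m$. Put $e_0=\varepsilon$ and $e_j=2^j$ for $j\ge1$. For each $j\ge0$ define, backwards in time,
$$\ell_{j,N+1}=e_j,\qquad \ell_{j,n}=\ell_{j,n+1}\big(1+a_n\rho(\ell_{j,n+1})\big)\quad(m\le n\le N).$$
Then $\ell_{j,n+1}\le\ell_{j,n}\le2\ell_{j,n+1}$. Our test functions are
$$V_n(x)=\sum_{j\ge0}w_j\,\psi(|x|/\ell_{j,n}-1).$$

We first show that the step without error does not increase them:
$$V_{n+1}(Z_n)\le V_n(X_n). \tag{13}$$
Compare the $j$th terms, writing $\ell=\ell_{j,n}$ and $\ell'=\ell_{j,n+1}$. There is nothing to prove if $|Z_n|\le\ell'$ or $|X_n|\ge2\ell$. Otherwise Lemma A gives $\ell'<|Z_n|\le|X_n|<4\ell'$. By Lemma A and (12),
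$$|Z_n|\le|X_n|\big(1-a_n\rho(\ell')\big)\le|X_n|\,\ell'/\ell .$$
Since $\psi$ is nondecreasing, (13) follows.

Next we bound the $\ell_{j,n}$ from below. Let $m-1\le n\le N$ and $\ell_{j,n+1}\in A_k$, so that $k\ge j$. For $j\le l\le k$, the indices $i\in(n,N]$ with $\ell_{j,i+1}\in A_l$ are consecutive. The product of their factors $1+a_i\rho(\ell_{j,i+1})$ is at most $2\cdot2^{l+1}/(\varepsilon2^l)=4/\varepsilon$. Hence the sum of their $a_i$ is at most $4(\tau_l+\tau_{l+1}+\tau_{l+2})/(b\varepsilon)$. Summing over $l$, with $c=b\varepsilon/12$, we get
$$c(t_N-t_n)\le\tau_j+\dots+\tau_{k+2}. \tag{14}$$
Since $\ell_{j,n+1}\ge\varepsilon2^k$, the definition of $K$ gives
$$2^{rj}\ell_{j,n+1}^{-p}\le16\varepsilon^{-2}\,2^{rj-p(k+2)}\le16\varepsilon^{-2}K\big(c(t_N-t_n)\big).$$

Apply Lemma B to $V_{n+1}$ with $z=Z_n$ and $h=-a_n\xi_n$. Using $E_n\xi_n=0$, (7) and (13), we find
$$E_nV_{n+1}(X_{n+1})\le V_n(X_n)+Ca_n^pK\big(c(t_N-t_n)\big),$$
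where $C$ and $c$ do not depend on $m$ or $N$. Therefore
$$EV_{N+1}(X_{N+1})\le EV_m(X_m)+CS_{m,N}(c). \tag{15}$$

Keep $m$ fixed and let $N\to\infty$. By (14) with $n=m-1$, and since $t_N\to\infty$, each $\ell_{j,m}$ tends to infinity. Only the finitely many $j$ with $e_j<|x|$ contribute to $V_m(x)$. Hence $V_m(x)\to0$ for each $x$, and $V_m(x)\le\max(1,|x|^r)$. Conditions (5) and (7) give $E|X_m|^p<\infty$ by induction. By dominated convergence, $EV_m(X_m)\to0$.

Finally, let $|x|\ge2\varepsilon$, and let $j$ be the largest index with $2e_j\le|x|$. Then $|x|<2^{j+2}$, so $V_{N+1}(x)\ge2^{rj}\ge(|x|/4)^r$. From (15),
$$\limsup_NE\big[|X_{N+1}|^r;\ |X_{N+1}|\ge2\varepsilon\big]\le4^rC\limsup_NS_{m,N}(c).$$
Letting $m\to\infty$ shows, by (9), that the left side is zero. As $\varepsilon$ is arbitrary, the process converges of order $r$.

*Necessity of (4).* Each $M_\lambda$ satisfies (5), (6) and (8). Use it with errors $\pm1$ of equal probability. Then $P(|X_{n+1}|\ge a_n)\ge1/2$, so convergence in probability requires $a_n\to0$.

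If $\sum a_n=A<\infty$, take $\lambda=\tau_*/(2A)$ and $x_1=2A+2$. We have $|X_{n+1}|\ge(1-a_n/(2A))|X_n|-a_n$. Hence $|X_n|\ge x_1/2-A=1$ for all $n$.

*Necessity of (9).* Let (4) hold, and let (9) fail for some $c$. Since $S_{m,N}(c)$ is nonincreasing in $m$, there is $\eta\in(0,1]$ with $\limsup_NS_{m,N}(c)>\eta$ for every $m$.

Take $M=M_\lambda$ with $\lambda=c/4$, and any $x_1$. Choose $m_1$ so that $a_n\le\min(1,\tau_*/(4\lambda))$ for $n\ge m_1$. Divide the integers $n\ge m_1$ into consecutive finite blocks $[m,N]$, each with $S_{m,N}(c)>\eta$. For $n$ in the block $[m,N]$ choose $j_n\le k_n$ such that
$$\tau_{j_n}+\dots+\tau_{k_n}\ge c(t_N-t_n),\qquad 2^{rj_n-pk_n}\ge\tfrac12K\big(c(t_N-t_n)\big).$$

Apply Lemma D to the following rule.

* If $n\ge m_1$ and no rare outcome has yet occurred in the current block, step $n$ is outward, with size in $[2^{k_n+1}/a_n,\ 2^{k_n+2}/a_n]$.
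* Otherwise step $n$ is inward, with size in $[2^{n+1},2^{n+2}]$.

The resulting process belongs to $\mathcal C(\tau,p)$.

Fix a block $[m,N]$. Within it, $Z_n$ is a positive multiple of $X_n$. So the rare outcome of an outward step gives $|X_{n+1}|\ge2^{k_n+1}$, and it has conditional probability at least $a_n^p2^{-pk_n}/16$. The common outcome of an inward step gives $|X_{n+1}|\ge|X_n|-a_n|M(X_n)|$.

Let $\nu$ be the time of the first rare outcome in the block, with $\nu=\infty$ if there is none. Given $\nu=n$, all later outcomes in the block are common with probability at least $1-\sum_{i>n}2^{-i-1}\ge1/2$. In that event Lemma C gives $|X_{N+1}|\ge2^{j_n}$. Consequently
$$R:=E\big[|X_{N+1}|^r;\ |X_{N+1}|\ge1\big]\ge\frac12\sum_{n=m}^N2^{rj_n}P(\nu=n).$$

If $P(\nu\le N)\ge1/2$, then $R\ge1/4$. Otherwise $P(\nu\ge n)\ge1/2$ throughout the block, so $P(\nu=n)\ge a_n^p2^{-pk_n}/32$ and $R\ge S_{m,N}(c)/128$. In both cases $R\ge\eta/128$. This holds for every block, so the process does not converge of order $r$. ∎

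**Proof of Theorem 2.** We first show that (4) implies (9) for all sequences if and only if $I=\int_0^\infty K(t)\,dt$ is finite.

If $a_n\le1$, the monotonicity of $K$ gives
$$a_nK\big(c(t_N-t_n)\big)\le\int_{t_N-t_n}^{t_N-t_{n-1}}K\big(c(s-1)_+\big)\,ds .$$
Hence $S_{m,N}(c)\le(1+I/c)\sup_{n\ge m}a_n^{p-1}$ for large $m$. This proves (9) when $I<\infty$.

If $I=\infty$, let $a_n=1/i$ on the $i$th of a sequence of consecutive blocks. Choose its length $L_i\ge i$ so that $i^{1-p}\int_0^{L_i/i}K\ge1$. Then (4) holds. If $[m,N]$ is the $i$th block, then
$$S_{m,N}(1)=i^{-p}\sum_{l=0}^{L_i-1}K(l/i)\ge1,$$
so (9) fails.

(a) It remains to show that $I<\infty$ is equivalent to (10). Taking $j=k$ in the definition of $K$ and summing a geometric series, we get
$$\sum_{k:\ \tau_k\ge t}2^{(r-p)k}\le\frac{K(t)}{1-2^{r-p}}.$$
Integration shows that $I<\infty$ implies (10). Conversely, since $2^{rj}=w_0+\dots+w_j$,
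$$K(t)\le\sum_{0\le i\le k}w_i2^{-pk}\,\mathbf 1\{\tau_i+\dots+\tau_k\ge t\}.$$
Integrating, we obtain
$$I\le\sum_l\tau_l\sum_{i\le l}w_i\sum_{k\ge l}2^{-pk}\le2\sum_l2^{(r-p)l}\tau_l .$$

(b) If $\tau_k\le\tau^*$ for all $k$, then $\tau_j+\dots+\tau_k\ge t$ forces $k-j\ge t/\tau^*-1$. So $K$ decays exponentially and $I<\infty$. If $\tau$ is unbounded, the choice $j=k$ shows that $K\equiv1$. Then (9) means $\sum a_n^p<\infty$.

(c) Each process satisfying (5)–(7) lies in some $\mathcal C(\tau,p)$, and $K\le1$. So (11) is sufficient by Theorem 1, which also shows that $\sum a_n=\infty$ is necessary.

Suppose $\sum a_n^p=\infty$. Choose $N_k>k$ with $\sum_{n=k+1}^{N_k}a_n^p\ge2^{pk}$, and put $\tau_k=t_{N_k}$. Then $K(t)\ge2^{-pk}$ for $t\le\tau_k$. Hence $S_{m,N_k}(1)\ge1$ for all $k\ge m$, and (9) fails for this $\tau$. ∎

**Proof of Theorem 3.**

(a) Put $\sigma^2=EW^2$ and fix $\varepsilon>0$. There is $b>0$ with $|xM(x)|\ge b$ for $|x|\ge\varepsilon$. Take $m$ so large that $\bar a=\sup_{n\ge m}a_n$ satisfies
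$$\bar a\le a_*,\qquad b\bar a\le2\varepsilon^2,\qquad128\sigma^2\bar a\le b,\qquad3\sigma\bar a\le\varepsilon .$$
For $N\ge m$ define
$$\ell_{N+1}=\varepsilon,\qquad\ell_n=\ell_{n+1}+\frac{ba_n}{8\ell_{n+1}},\qquad U_n(x)=\psi\Big(\frac{|x|-\varepsilon}{\ell_n}\Big).$$

Fix $n\in[m,N]$. Write $a=a_n$, $\ell=\ell_n$ and $\ell'=\ell_{n+1}$, and note that $\ell\le2\ell'$. Put
$$u=\frac{|Z_n|-\varepsilon}{\ell'},\qquad v=\frac{|X_n|-\varepsilon}{\ell},\qquad D=\frac{\psi''(u)_+\,\sigma^2a^2}{2\ell'^2}.$$
Let $G(y)=\min(y^3,y)$. For $U=U_{n+1}$ we have
$$U(z+h)\le U(z)+U'(z)h+\tfrac12U''(z)_+h^2+10\,G(|h|/\ell').$$
This follows from Taylor's formula if $|h|\le\ell'$, and from $|U'|\le2/\ell'$ otherwise. Since $G$ is increasing,
$$E_nU_{n+1}(X_{n+1})\le\psi(u)+D+10\,EG(aW/\ell'). \tag{16}$$

We claim that
$$\psi(u)+D\le\psi(v)+30\varepsilon\sigma^2a^2/\ell'^3. \tag{17}$$
For $u\le0$ the left side is zero. It never exceeds one: $D=0$ for $u\ge1/2$, while $\psi(u)\le1/2$ and $D\le1/3$ for $u<1/2$. So we may assume $u>0$ and $v<1$.

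Lemma A then gives $|X_n|=|Z_n|+a|M(X_n)|\le2|Z_n|$. Also $\varepsilon<|X_n|<\varepsilon+\ell\le3\ell'$. Therefore
$$v\ell'=v\ell-v(\ell-\ell')\ge u\ell'+\frac{ab}{|X_n|}-\frac{ab}{8\ell'}\ge u\ell'+\frac{ab}{2|X_n|}.$$
In particular $v\ge u$, which proves (17) when $u\ge1/2$. For $u<1/2$ we have $D\le30u\sigma^2a^2/\ell'^2$, which proves (17) when $u\ell'\le\varepsilon$.

In the remaining case $u<1/2$ and $u\ell'>\varepsilon$, so $|X_n|\le4u\ell'$. Hence $v\ge u+\delta$, where $\delta=ab/(8u\ell'^2)\le1/4$. On $[u,u+\delta]$ we have $\psi'\ge30u^2/16$. It follows that
$$\psi(v)-\psi(u)\ge\frac{15\,uab}{64\,\ell'^2}\ge D,$$
and (17) is proved.

To sum the remainders, use $a_n/\ell_{n+1}=8(\ell_n-\ell_{n+1})/b$ and $\ell_n\le2\ell_{n+1}$. These give
$$\sum_{n=m}^N\frac{a_n^2}{\ell_{n+1}^3}\le\frac{8\bar a}b\int_\varepsilon^\infty\frac{4\,ds}{s^2}=\frac{32\bar a}{b\varepsilon},$$
$$\sum_{n=m}^NG\Big(\frac{a_nW}{\ell_{n+1}}\Big)\le\frac{8W}b\int_0^\infty\min\Big(1,\frac{4\bar a^2W^2}{s^2}\Big)ds=\frac{32\bar aW^2}b .$$
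From (16) and (17) we now obtain
$$P(|X_{N+1}|\ge2\varepsilon)\le EU_{N+1}(X_{N+1})\le EU_m(X_m)+1280\,\sigma^2\bar a/b .$$
Since $\ell_m^2\ge b(t_N-t_{m-1})/4$, the term $EU_m(X_m)$ tends to zero as $N\to\infty$. Letting $m\to\infty$ afterwards proves (a).

(b) The function $M$ is bounded. Consider first a constant coefficient $a$, and any initial law with finite second moment. Let $\xi$ be standard normal, and put $Tf(x)=Ef(x-aM(x)-a\xi)$.

Let $f_0(x)=|x|^{3/2}$ and $z=x-aM(x)$. By convexity,
$$f_0(z)-f_0(x)\ge-\tfrac32a|x|^{1/2}|M(x)|=o(|x|^{-1/2}).$$
The remainder $f_0(z-a\xi)-f_0(z)+a\xi f_0'(z)$ is nonnegative. Applying Taylor's formula on the event $|\xi|\le1$, we get for large $|x|$
$$Tf_0(x)-f_0(z)\ge\tfrac38(2|x|)^{-1/2}a^2E[\xi^2;\ |\xi|\le1].$$
Hence there is $A\ge1$ such that $Tf_0(x)\ge f_0(x)$ for $|x|>A$.

The function $f=(f_0-A^{3/2})_+$ therefore satisfies $Tf\ge f$ everywhere. On $[-1,1]$ we have $f=0$ and $Tf\ge d$ for some $d>0$, because $M$ is bounded and $\xi$ is normal. Since $xM(x)\ge0$, we also have $EX_{n+1}^2\le EX_n^2+a^2(1+\sup M^2)$. Thus
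$$d\sum_{n=1}^LP(|X_n|\le1)\le Ef(X_{L+1})\le(EX_{L+1}^2)^{3/4}=O(L^{3/4}),$$
and so $\liminf_nP(|X_n|\le1)=0$.

Now take $a_n=1/i$ on the $i$th of a sequence of consecutive blocks. By what was just shown, we can end this block, after at least $i$ steps, at a time when $P(|X_n|\le1)\le1/i$. The resulting sequence is nonincreasing and satisfies (4). ∎

## 4. Concluding Remarks

For power bounds the criterion is explicit. Let $r<p$, and let the lower bound on $|M(x)-\alpha|$ be of order $|x|^\beta$ at infinity, with $\beta<1$. Then $\tau_k=2^{(1-\beta)k}$, and $K(t)$ is of exact order $(1+t)^{-\kappa}$, where $\kappa=(p-r)/(1-\beta)$. Given (4), condition (9) becomes
$$\sum_{n=1}^N\frac{a_n^p}{(1+t_N-t_n)^\kappa}\to0 .$$
The case $p=2$, $r=1$, $\beta=0$ gives a sum of the type found in convex minimization [10].

For $\kappa>1$ this condition follows from (4). For $\kappa<1$ and $a_n=n^{-\gamma}$, $0<\gamma<1$, splitting the sum at $N/2$ shows that it holds if and only if $\gamma>(1-\kappa)/(p-\kappa)$. For example, with bounded variances and a lower bound of order $|x|^{-3}$, convergence in probability throughout the class holds exactly when $\gamma>1/3$.

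The necessity statements in Theorems 1 and 2 refer to classes. When the condition fails, some process in the class does not converge, although others may. The processes constructed have variances between $1$ and $2$ when $p=2$, so they meet Wolff's nondegeneracy assumption. Their error laws depend on $x$, and Theorem 3(a) shows that in general this cannot be avoided. We have not determined the exact condition on $\{a_n\}$ for a single fixed error law.

Finally, convergence with probability one cannot be added to the conclusions, even under Wolff's hypotheses. Take $M(x)=x$, independent standard normal errors, and $a_n=(\log(n+1))^{-1/2}$. If $X_n\to0$, then $a_n\xi_n=(1-a_n)X_n-X_{n+1}\to0$. But $\sum P(|a_n\xi_n|>1)=\infty$, so by the Borel–Cantelli lemma this has probability zero.
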